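# Extrapolation with One Spare Dimension: Sharp Identification under Dense and Sparse Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when the invariant latent variable $c$ of a single out-of-support sample can be identified from one source distribution. Kong et al. [1] gave two guarantees. Under dense shifts, $c$ must take finitely many values and the target must be close to the source. Under sparse shifts with overlapping influences, the changing variable $s$ may influence only $d_s$ of the $d_x$ observed coordinates.

We replace these restrictions with a dimension count. Under dense shifts, suppose that the orbits $s\mapsto g(c,s)$ lie in a finitely parametrized family of $k$-dimensional sets, and that the target obeys the same mechanism apart from $m$ corrupted coordinates. Then $c$ is generically identifiable at any distance, even when it has $d_c$ continuous dimensions, provided $d_c+k+m<d_x$. Under sparse shifts, with no parametric assumption, we generically raise the permitted number of influenced coordinates from $d_s$ to $d_x-d_c-1$. Both thresholds are optimal.

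## 1 Introduction

A learner extrapolates when it predicts correctly at a point $x_{\rm tgt}$ outside the support $\mathcal X_{\rm src}$ of its training data. For example, it may have to recognize a face under lighting it has never seen. This is possible only if some structure connects the target to the source.

Kong et al. [1] express such structure through a model $x=g(c,s)$, in which $c$ determines the label and only $s$ leaves its source range. Their dense-shift theorem identifies a finite-valued $c$ when $s$ moves within a radius $D/(2J_u)$ of its support. Here $D$ measures class separation and $J_u$ bounds the Jacobian of $g$. Their sparse-shift theorem allows continuous $c$ and any distance. It requires $s$ to influence at most $d_s$ coordinates, or only coordinates that $c$ does not influence. Neither result covers a continuously varying object under a strong change of lighting, or a one-parameter shadow over half of the object.

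We show that $s$ may influence every coordinate, as long as it leaves slightly more *constraints* in place than are needed to specify $c$. Any $d_c$ equations typically cut out a $d_s$-dimensional piece of the data manifold, so they say nothing about where the true orbits are. A $d_s$-dimensional piece that satisfies $d_c+1$ equations from a finitely parametrized family is exceptional. We prove that, generically, every such piece lies in a true orbit.

We make three contributions.

- **Dense shifts.** Theorem 4.2 removes both discreteness and the distance bound, and tolerates additional sparse corruption. For finitely parametrized analytic decoders with closed embedded orbits, its dimension condition is just $d_x>d_c+d_s$.
- **Sparse shifts.** Theorem 4.6 gives a deterministic criterion that contains the $d_s$-coordinate case of [1]. The criterion holds generically for up to $d_x-d_c-1$ influenced coordinates, whose locations may vary.
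- **Optimality.** With one dimension fewer, both results fail on an open set of perturbations (Theorem 4.7).

"Generic" refers to adding a polynomial function of $c$ to the generator. This perturbation may be arbitrarily small and does not alter how $s$ acts. The dense result also needs a family of candidate mechanisms, which [1] does not. Some additional information is unavoidable, because the radius in [1] cannot be enlarged under its own assumptions (Section 4.3). A single estimator attains both our guarantee and the earlier one (Proposition 4.4).

## 2 Related Work

**Extrapolation.** The closest work is [1], whose model and notion of identifiability we adopt. Additive and low-interaction decoders extrapolate to new combinations of latent values seen in training [2, 3]. Additive latent perturbations permit extrapolation from several environments [4]. Our setting has one environment and a previously unseen value of $s$.

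**Latent-variable identification.** Jacobian ranks were used to identify latent structure in [5, 6], and we use the same idea for sparse shifts. Yan et al. [7] identify content from one distribution when each style component has a smaller global Jacobian support than each content component. They also assume a span condition involving both the true and the estimated model. Matthes et al. [8] and Zheng et al. [9] develop general identification theories based on Jacobian structure. Timilsina et al. [10] allow dense Jacobians, and obtain content from variability across domains. These results often recover more than $c$, but they do not treat a lone target whose changing variable is outside its source support. Recovering a discrete variable from connected components comes from [11].

**Generic embeddings.** Polynomial perturbation followed by dimension counting is the method of Sauer, Yorke and Casdagli [12]. Our target step adapts it, together with the observation that a fixed point needs only half as many coordinates as a uniform guarantee [13]. Taking more sample points than parameters also appears in [14]. Our source step is related to Roberts-type theorems, in which a generic continuous map meets every affine plane in the expected dimension [15, 16]. We perturb in $c$ alone, so the true orbits keep their excess intersection, and we show that no other excess intersection survives.

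## 3 Extrapolation and Latent-Variable Identification

The data are generated by
$$z=(c,s)\sim p,\qquad x=g(c,s)\in\mathbb R^{d_x},\qquad y=g_y(c).\tag{1}$$
Here $s\in\mathbb R^{d_s}$ with $d_s\ge1$, and $c\in[K]\times\mathbb R^{d_c}\subset\mathbb R^{1+d_c}$. Thus $d_c$ counts only continuous invariant coordinates, and the finite case of [1] is $d_c=0$. Put $d_z=d_c+d_s$.

Let $\mathcal Z_{\rm src}$ be the latent source support, $\mathcal C$ its projection to $c$, and $\mathcal X_{\rm src}=g(\mathcal Z_{\rm src})$. The *slice* and *orbit* of $c\in\mathcal C$ are
$$\mathcal S_c=\{s:(c,s)\in\mathcal Z_{\rm src}\},\qquad O_c=g(c,\mathcal S_c).$$
The target is $x_{\rm tgt}=g(z_{\rm tgt})$, where $c_{\rm tgt}\in\mathcal C$ but $z_{\rm tgt}\notin\mathcal Z_{\rm src}$.

Hats denote an estimated model with the same $d_c$ and $d_s$. We use no labels, and of distribution matching we use only $\hat{\mathcal X}_{\rm src}=\mathcal X_{\rm src}$. For compact supports this follows from equality of the laws. For open supports it means that the two densities are positive on the same set.

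**Definition 3.1 (Identifiability [1]).** An estimate *identifies $c$* if $c_1=c_2\iff\hat c_1=\hat c_2$ for all $x_1,x_2\in\mathcal X_{\rm src}\cup\{x_{\rm tgt}\}$.

A predictor of $y$ from $\hat c$ that is correct on the source is then correct on the target.

**Generic generators.** Let $\mathcal P_q$ be the space of polynomial maps $\mathbb R^{1+d_c}\to\mathbb R^{d_x}$ of degree at most $q$. An *offset* $P$ changes the generator to
$$g_P(c,s)=g(c,s)+P(c),\tag{2}$$
at source points and at the target. It translates each orbit rigidly. The learner knows neither $g$ nor $P$.

A statement holds *for almost every offset* if it holds for every $P$ outside a Lebesgue-null set for which $g_P$ satisfies the relevant invertibility assumption. If $\mathcal Z_{\rm src}$ is bounded and $g$ is bi-Lipschitz there, all sufficiently small offsets preserve invertibility.

## 4 Identification Guarantees for Extrapolation

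**Notations.** We write $[x]_A$ for the coordinates of $x$ in $A$. The Hamming distance $\operatorname{dist}_0(x,E)$ is the least number of coordinates in which $x$ differs from a point of $E$. A map is *countably Lipschitz* if its domain is a countable union of sets on each of which it is Lipschitz. All sets and maps given in the assumptions are Borel.

### 4.1 Dense-shift Conditions

**Understanding the problem.** When $c$ is finite, the orbits are the connected components of the source support. When $c$ is continuous, they fill a manifold that can be divided into orbits in many ways. We must first recover this division and then assign a distant target to one orbit.

**Our approach.** We limit the complexity of the change mechanism and leave the dependence on $c$ nonparametric. Fix a locally Lipschitz *template map*
$$G:\Theta\times\mathbb R^k\to\mathbb R^{d_x},\qquad\Theta\subset\mathbb R^r.$$
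A *template* is a set $b+G(\theta,\mathbb R^k)$ with $b\in\mathbb R^{d_x}$ and $\theta\in\Theta$. The *hull* $H(O)$ is the intersection of all templates containing $O$. We set $H(O)=\emptyset$ if there are none.

**Assumption 4.1 (Identification conditions under dense shifts).**

- **i [Invertibility]:** On $\mathcal Z_{\rm src}$, $g$ is locally Lipschitz and a homeomorphism onto its image.
- **ii [Support]:** $\mathcal Z_{\rm src}$ is open or compact in $[K]\times\mathbb R^{d_z}$. Each slice is connected and contained in the closure of its interior.
- **iii [Mechanism]:** $O_c\subset\Lambda_c:=b(c)+G(\theta(c),\mathbb R^k)$ for some countably Lipschitz maps $b,\theta$ on $\mathcal C$.
- **iv [Persistence]:** $\operatorname{dist}_0(x_{\rm tgt},H(O_{c_{\rm tgt}}))\le m$.
- **v [Spare dimension]:** $d_c+k+m<d_x$.

**Discussion on the conditions.** Condition i allows invertible ReLU generators. Condition iv says that the target obeys the constraints displayed by its source orbit, apart from $m$ coordinates of unknown location. It does not bound Euclidean distance. Conditions ii–v are unchanged by offsets. There are two main examples.

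*Affine templates.* Let $G(\theta,u)=\theta u$ for a matrix $\theta$, with $k=d_x-d_c-1$. Then iii says only that each orbit satisfies $d_c+1$ independent affine equations (Lemma A4). The equations are unknown and may depend on $c$, and the motion within their solution space is arbitrary. The hull is the affine span. For instance, shadow-free images of a Lambertian object lie in an object-dependent subspace of dimension three [17].

*Decoder templates.* Let $g(c,s)=b(c)+G(\theta(c),s)$, where $G$ is a network whose weights depend on $c$. With $k=d_s$ and $m=0$, condition v is $d_x>d_z$.

In both examples, iv holds for every $s_{\rm tgt}$ if the templates are closed analytic submanifolds and $g$ is analytic in $s$ (Lemma A4).

Call an estimated model *admissible* if $\hat g$ is a homeomorphism onto its source image, ii holds, and each estimated orbit lies in a template.

**Theorem 4.2 (Extrapolation under dense shifts).** *Let $g$ satisfy Assumption 4.1. For almost every offset $P\in\mathcal P_{r+d_x}$, the following holds for the data generated by $g_P$. Every admissible model with*
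$$\hat{\mathcal X}_{\rm src}=\mathcal X_{\rm src},\qquad
\hat c_{\rm tgt}\in\operatorname*{arg\,min}_{\hat c\in\hat{\mathcal C}}\operatorname{dist}_0\big(x_{\rm tgt},H(\hat O_{\hat c})\big)\tag{3}$$
*identifies $c$. If $2(d_c+k+m)<d_x$, one exceptional null set serves all targets satisfying iv.*

The true model is admissible, so (3) has a solution. The estimator does not need to know $m$.

**Proof sketch.** Restrict $N$ latent points to prescribed $d_c$-dimensional coordinate flats. Putting all their images on one template imposes $Nd_x$ equations on $r+d_x+N(d_c+k)$ unknowns. For large $N$ and distinct values of $c$, a generic offset makes this system unsolvable. On the other hand, every topological $d_s$-ball meets one of countably many such flats. Hence $c$ takes finitely many values on a dense subset of any estimated orbit, and is constant there by connectedness. A second count excludes the target from all wrong hulls. Appendix A1 gives the proof.

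For analytic models, the learner need not know which architecture is correct, and reconstructing the target is enough. Call a model *analytic* if each $g(c,\cdot)$ is defined and real-analytic on $\mathbb R^{d_s}$.

**Corollary 4.3 (Unknown architecture).** *Fix countably many template maps, each with $d_c+k<d_x$, whose templates are closed real-analytic submanifolds. Let $g$ be analytic and satisfy i–iii for one of these maps. For any $\varepsilon>0$, draw*
$$P(c)=\sum_\alpha\xi_\alpha\frac{c^\alpha}{\alpha!},\qquad \xi_\alpha\ \text{independent and uniform on }[-\varepsilon,\varepsilon]^{d_x}.$$
*For each fixed $z_{\rm tgt}$, the following holds almost surely whenever $g_P$ satisfies i. Every analytic model that is admissible for the combined template family, has source support $\mathcal X_{\rm src}$, and satisfies $\hat g(\hat c_{\rm tgt},\hat s_{\rm tgt})=x_{\rm tgt}$ with $\hat c_{\rm tgt}\in\hat{\mathcal C}$, identifies $c$.*

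For example, the list may contain the maps $u\mapsto F_\theta(u,0)$ for analytic normalizing flows $F_\theta$ of every depth and width.

For finite $c$, we can also retain the distance-based guarantee. Call $g(c,\partial\mathcal S_c)$ the *rim* of $O_c$.

**Proposition 4.4 (Finite invariant variable).** *Let $d_c=0$, let $\mathcal Z_{\rm src}$ be compact, and assume i, ii and v. Take any estimated model satisfying i and ii with source support $\mathcal X_{\rm src}$. Use (3) if its minimum is at most $m$, and otherwise choose the rim nearest to $x_{\rm tgt}$ in Euclidean distance.*

*For almost every offset in $\mathcal P_1$, this identifies $c$ if either iv holds or the target is strictly nearer to its own rim than to every other. If the template family is empty, no offset is exceptional.*

The distance condition of [1] implies the second alternative, when read with strict inequality and with $J_u$ valid along the segment from the support to $s_{\rm tgt}$. Indeed, the target is then less than $D/2$ from its own rim, which is at least $D$ from every other rim. The earlier dense-shift guarantee is therefore recovered with the empty template family.

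### 4.2 Sparse-shift Conditions

**Understanding the problem.** Let $\mathcal I_s(z)=\{i:\partial_sg_i(z)\ne0\}$. An immersion has $|\mathcal I_s(z)|\ge d_s$, so the bound $d_s$ in [1] is the smallest possible. For a $C^1$ immersion, it also forces $\mathcal I_s$ to be locally constant. We want to allow large influence sets that move.

**Our approach.** We ask that the directions of $s$ be the only $d_s$-dimensional space of latent directions that moves at most $k$ coordinates. No templates are needed.

Put $V_0=\{0\}\times\mathbb R^{d_s}\subset\mathbb R^{d_z}$. Say that $x$ *matches* an orbit $O$ if there are a set $A$ of $d_x-k$ coordinates and a nonempty relatively open $U\subset O$ such that $[x']_A=[x]_A$ for all $x'\in U$.

**Assumption 4.5 (Identification conditions under sparse shifts).**

- **i [Invertibility]:** $\mathcal Z_{\rm src}$ is open with connected slices, and $g$ is a $C^1$ embedding on it.
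- **ii [Bounded influence]:** $|\mathcal I_s(z)|\le k$ on $\mathcal Z_{\rm src}$, and $x_{\rm tgt}$ matches $O_{c_{\rm tgt}}$.
- **iii [Informativeness]:** $x_{\rm tgt}$ matches no other orbit.
- **iv [Unique sparse directions]:** For a dense set of $z\in\mathcal Z_{\rm src}$, $V_0$ is the only $d_s$-dimensional subspace $W$ for which $J_g(z)W$ lies in a coordinate subspace of dimension $k$.

**Theorem 4.6 (Extrapolation under sparse shifts).**

*(a) Under Assumption 4.5, every estimated model that satisfies i and ii and has $\hat{\mathcal X}_{\rm src}=\mathcal X_{\rm src}$ identifies $c$.*

*(b) Suppose that $g$ satisfies only i and ii, with $k\le d_x-d_c-1$. Then $g_P$ satisfies all of Assumption 4.5 for almost every linear offset $P(c)=Mc$.*

**Discussion on the conditions.** Part (b) requires only $d_c+1$ untouched coordinates, however large the image is.

Part (a) contains the $d_s$-coordinate case of [1], with its conditions imposed on the whole latent space so that they connect source and target. Precisely, suppose that $g$ is a $C^1$ embedding of $\mathbb R^{d_z}$, that $|\mathcal I_s|\le d_s$ everywhere, and that the coordinates outside $\mathcal I_s$ determine $c$. Suppose also that mechanistic dependence holds non-vacuously: at least two Jacobian rows are influenced by $c$ alone, and no split of these rows into two nonempty groups has additive rank. Then ii–iv hold with $k=d_s$ (Appendix A2).

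The other alternative in [1], disjoint influence, is insufficient as stated. Take $g(c,s_1,s_2)=(c,c,s_1,s_1,s_2)$, the uniform law on $(-1,1)^3$, and $z_{\rm tgt}=(0,0,2)$. Exchanging $c$ and $s_1$ preserves those assumptions, the data and the likelihood, but changes the invariant variable.

**Proof sketch.** Condition iv forces the estimated and true orbits to have the same tangent spaces on a dense set, and hence everywhere. The orbits therefore coincide, and iii places the target. For (b), any $d_c+1$ Jacobian rows are generically independent unless all of them are untouched by $s$. Appendix A2 gives the proof.

### 4.3 Optimality of the Conditions

**Theorem 4.7 (The spare dimension is necessary).** *Let $d_c,d_s\ge1$, $k\ge d_s$, $m\ge0$ and $d_x=d_c+k+m$. Take as templates the translates of coordinate $k$-planes. There is a generator $g$ such that, for every polynomial offset of sufficiently small $C^2$ norm on the source, both $g_P$ and a second model satisfy Assumption 4.1 i–iv. They produce the same source distribution and target, but the second model does not identify $c$.*

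*When $m=0$, both models also satisfy Assumption 4.5 i–ii, with exactly $d_x-d_c$ influenced coordinates at every source point.*

The construction is in Appendix A3. Two simpler examples explain our remaining hypotheses.

**Genericity is needed.** The generator $g(c,s)=(c,s,0)$ on a square, with lines as templates, satisfies Assumption 4.1 with $m=0$. Its source support can equally be divided into segments in the other coordinate direction.

**Smoothness alone gives no larger radius.** Take the source orbits $[-2,-1]\times\{0\}$ and $[1,2]\times\{0\}$. Extend them to disjoint smooth unit-speed curves, one continuing straight to the origin while the other turns away. Either class can play either role. The origin is thus ambiguous at latent distance exactly $D/(2J_u)=1$.

## 5 Conclusion and Limitations

One dimension beyond those used by the invariant variable, the shift and the corruption is generically sufficient for extrapolation, and in general necessary. This permits continuous invariant variables under dense shifts of any size, and sparse shifts that affect almost all coordinates.

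**Limitations.** As with the theorems of [1], the guarantees concern exact population solutions. We give no sample-complexity bound, efficient algorithm or experiment, and recovery may be ill-conditioned near exceptional offsets. The exceptional set may depend on the target, except in the last assertion of Theorem 4.2. The generic statements do not certify any one specified generator.

---

# Appendix

## A1 Proof for Theorem 4.2

We use three classical facts.

- **Dimension** [18, Chapters III–IV]. Topological dimension of separable metric spaces is invariant under homeomorphisms and monotone under inclusion. A closed ball in $\mathbb R^d$ has dimension $d$. The set of points of $\mathbb R^n$ with at most $j$ rational coordinates has dimension at most $j$.
- **Invariance of domain** [18, Chapter VI]. A continuous injection from an open subset of $\mathbb R^d$ into $\mathbb R^d$ has open image.
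- **Sierpiński's theorem** [19, Theorem 6.1.27]. If a compact connected Hausdorff space is a countable union of pairwise disjoint closed sets, at most one of them is nonempty.

Locally Lipschitz maps between subsets of Euclidean spaces are countably Lipschitz. So are restrictions, tuples and compositions of countably Lipschitz maps. Such a map from a subset of $\mathbb R^{n_1}$ into $\mathbb R^{n_2}$ has null image if $n_1<n_2$. The first lemma is the standard counting argument behind [12, 13].

**Lemma A1 (Overdetermined systems).** *Let $T\subset\mathbb R^{n_1}$ and $n_1<n_2$. Let $L:T\to\mathbb R^{n_2\times n}$ and $v:T\to\mathbb R^{n_2}$ be countably Lipschitz, with every $L(t)$ of rank $n_2$. Then*
$$\{P\in\mathbb R^n:L(t)P=v(t)\text{ for some }t\in T\}$$
*is null.*

*Proof.* Split $T$ into finitely many sets, on each of which a fixed choice of $n_2$ columns gives an invertible matrix $L_1(t)$. On one such set, write $L=(L_1,L_2)$ and $P=(P_1,P_2)$. Every solution lies in the image of
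$$(t,P_2)\mapsto\big(L_1(t)^{-1}(v(t)-L_2(t)P_2),\ P_2\big).$$
This map is countably Lipschitz, and its domain lies in a space of dimension $n_1+n-n_2<n$. ∎

Let $Q\subset[K]\times\mathbb R^{d_z}$ consist of the points for which at least $d_s$ of the $d_z$ continuous coordinates are rational. It is a countable union of $d_c$-dimensional flats. Each flat fixes the discrete label and $d_s$ rational coordinates.

**Lemma A2 (Templates meet few orbits over $Q$).** *Let $g$ be locally Lipschitz on $\mathcal Z_{\rm src}$ and let $d_c+k<d_x$. For all $P\in\mathcal P_{r+d_x}$ outside a null set, every template $\Lambda$ satisfies*
$$\#\{c:\ (c,s)\in Q\cap\mathcal Z_{\rm src}\text{ and }g_P(c,s)\in\Lambda\text{ for some }s\}\le r+d_x.\tag{4}$$

*Proof.* Put $N=r+d_x+1$. Fix flats $F_1,\dots,F_N$ from the countable family, allowing repetitions. Let $T$ consist of the tuples
$$t=(b,\theta,z_1,u_1,\dots,z_N,u_N),$$
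where $b\in\mathbb R^{d_x}$, $\theta\in\Theta$, $u_j\in\mathbb R^k$, and the points $z_j=(c_j,s_j)\in F_j\cap\mathcal Z_{\rm src}$ have pairwise distinct $c_j$. The number of real parameters is
$$d_x+r+N(d_c+k)\le N-1+N(d_x-1)<Nd_x.$$

Consider the $Nd_x$ equations
$$P(c_j)=b+G(\theta,u_j)-g(z_j),\qquad j=1,\dots,N.\tag{5}$$
Evaluation at $N$ distinct points maps $\mathcal P_{N-1}$ onto $\mathbb R^{Nd_x}$. Indeed, the polynomial
$$\prod_{l\ne j}\frac{\langle c-c_l,\ c_j-c_l\rangle}{\|c_j-c_l\|^2}$$
equals one at $c_j$ and zero at the other points.

By Lemma A1, (5) is solvable only for a null set of $P$. Any violation of (4) gives a solution for some choice of flats, and there are countably many choices. ∎

**Lemma A3 (Wrong templates avoid the target).** *Assume 4.1 iii and v, and let $q\ge1$. For all $P\in\mathcal P_q$ outside a null set,*
$$\operatorname{dist}_0\big(g_P(z_{\rm tgt}),\ \Lambda_c+P(c)\big)>m\qquad\text{for all }c\ne c_{\rm tgt}.\tag{6}$$
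*If $2(d_c+k+m)<d_x$, then outside a null set, no point is within Hamming distance $m$ of $\Lambda_c+P(c)$ for two distinct values of $c$.*

*Proof.* A violation of (6) gives $c\ne c_{\rm tgt}$, $u\in\mathbb R^k$ and a set $A$ of $d_x-m$ coordinates with
$$[P(c_{\rm tgt})-P(c)]_A=[b(c)+G(\theta(c),u)-g(z_{\rm tgt})]_A.$$
Fix $A$ and the discrete label of $c$. The left side is a surjective linear function of $P$, since $c\ne c_{\rm tgt}$. There are $d_c+k<d_x-m$ parameters, so Lemma A1 applies.

A violation of the second assertion gives $c\ne c'$, points $u,u'\in\mathbb R^k$ and a set $A$ of $d_x-2m$ coordinates with
$$[P(c')-P(c)]_A=[b(c)+G(\theta(c),u)-b(c')-G(\theta(c'),u')]_A.$$
After fixing $A$ and both labels, there are $2(d_c+k)<d_x-2m$ parameters. Lemma A1 applies again. ∎

**Proof for Theorem 4.2.** Fix $P$ outside the null sets of Lemmas A2 and A3. The true orbits are $O_c+P(c)$. For an admissible solution of (3), define the homeomorphism
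$$h=g_P^{-1}\circ\hat g:\hat{\mathcal Z}_{\rm src}\to\mathcal Z_{\rm src}.$$

**Step 1: each estimated orbit lies in a true orbit.** Fix $\hat c$ and a template $\Lambda\supset\hat O_{\hat c}$. Let $B\subset\hat{\mathcal S}_{\hat c}$ be a closed ball of positive radius. Its image $h(\hat c,B)$ is connected, so it lies in one copy of $\mathbb R^{d_z}$. This image has topological dimension $d_s$, whereas the complement of $Q$ in that copy has dimension at most $d_s-1$. Hence $h(\hat c,B)$ meets $Q$.

By ii, the points $\hat s$ with $h(\hat c,\hat s)\in Q$ are therefore dense in $\hat{\mathcal S}_{\hat c}$. At these points, $g_P(h(\hat c,\hat s))\in\Lambda$. By (4), the $c$-component of $h(\hat c,\cdot)$ takes values in a finite set on this dense subset. Continuity extends this to the whole slice, and connectedness makes the component constant.

**Step 2: each true orbit contains only one estimated orbit.** Fix $c$. By Step 1, $\mathcal S_c$ is partitioned into continuous injective images of estimated slices. Since $h$ is a homeomorphism, the two latent supports are either both compact or both open.

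If they are open, every part is open by invariance of domain. Connectedness of $\mathcal S_c$ leaves only one part.

If they are compact, every part is compact and, by invariance of domain, has nonempty interior in $\mathbb R^{d_s}$. The parts are disjoint, so there are at most countably many. Sierpiński's theorem leaves only one.

Thus the two models have the same orbits, which proves identification on the source.

**Step 3: the target.** The template family is invariant under translations, so
$$H(O_c+P(c))=H(O_c)+P(c)\subset\Lambda_c+P(c).$$
By iv, the objective in (3) is at most $m$ for the correct orbit. By (6), it exceeds $m$ for every other orbit. The minimizer is therefore correct.

When $2(d_c+k+m)<d_x$, use the second assertion of Lemma A3 in place of (6). Neither its null set nor that of Lemma A2 depends on the target. ∎

The next lemma verifies the examples of Section 4.1. Part (b) is the usual identity-theorem argument.

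**Lemma A4.** *Assume 4.1 ii.*

*(a) If i holds and each orbit lies in an affine subspace of dimension at most $k$, then iii holds with $G(\theta,u)=\theta u$.*

*(b) If $g(c,\cdot)$ is analytic on $\mathbb R^{d_s}$, every closed real-analytic submanifold $\Lambda$ containing $O_c$ contains $g(c,\mathbb R^{d_s})$.*

*Proof.* (a) Rational points are dense in $\mathcal S_c$, so their images affinely span $O_c$. In a fixed enumeration, choose the first tuple of rational points $s_0,\dots,s_k\in\mathcal S_c$ whose images do so. Put $b(c)=g(c,s_0)$, and let $\theta(c)$ have columns $g(c,s_j)-g(c,s_0)$. These maps are locally Lipschitz on each of the countably many sets where the chosen tuple is constant.

(b) Put $\gamma=g(c,\cdot)$, and let $U$ be the interior of $\gamma^{-1}(\Lambda)$. It is nonempty by ii. If $s\in\overline U$, then $\gamma(s)\in\Lambda$ because $\Lambda$ is closed. Near $\gamma(s)$, the set $\Lambda$ is the zero set of an analytic map $F$. On a small ball about $s$, the analytic map $F\circ\gamma$ vanishes on a nonempty open set, and hence identically. Thus $s\in U$. The set $U$ is both open and closed, so $U=\mathbb R^{d_s}$. ∎

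**Proof for Corollary 4.3.** Fix one template map, with $r$ parameters, and condition on all $\xi_\alpha$ with $|\alpha|>r+d_x$. Their contribution to $P$ is smooth and can be absorbed into $g$. The remaining coefficients have a density on $\mathcal P_{r+d_x}$. By Lemma A2, (4) holds with conditional probability one. Similarly, absorbing the tail into $g$ and $b$ gives (6) with $m=0$.

The failure events are projections of Borel sets, and so are universally measurable. Fubini's theorem and a countable union now show that, almost surely, (6) holds and (4) holds for every map in the list.

Steps 1 and 2 then apply. In particular, $\hat O_{\hat c_{\rm tgt}}=O_c+P(c)$ for some $c$. Applying Lemma A4(b) to $\hat g$ gives $x_{\rm tgt}\in\Lambda_c+P(c)$. By (6), $c=c_{\rm tgt}$. ∎

**Proof for Proposition 4.4.** In both models the orbits are the connected components of $\mathcal X_{\rm src}$, so they coincide. By invariance of domain, the induced homeomorphisms between slices preserve interiors. The rims therefore coincide as well.

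For each orbit that lies in a template, choose one such template. The proof of (6) applies to this finite collection, and all other hulls are empty. Thus, for almost every offset, no wrong hull is within Hamming distance $m$ of the target.

The first branch of the rule is consequently correct whenever it is used, and iv guarantees that it is used. If it is not used, the nearest-rim hypothesis makes the second branch correct. With no templates, the first branch is never used and no offset is excluded. ∎

## A2 Proof for Theorem 4.6

**Part (a).** Both generators are $C^1$ embeddings with the same image, so $h=g^{-1}\circ\hat g$ is a $C^1$ diffeomorphism. For $z=h(\hat z)$, put $W=J_h(\hat z)V_0$. Then $\dim W=d_s$, and
$$J_g(z)W=J_{\hat g}(\hat z)V_0$$
lies in a coordinate subspace of dimension $k$.

By iv, $J_hV_0=V_0$ on a dense set. Continuity and invertibility give this equality everywhere, and the same equality for $h^{-1}$. Hence $\partial c/\partial\hat s=0$ and $\partial\hat c/\partial s=0$, while the discrete labels are locally constant. Since slices are open and connected, the two models have the same orbits.

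Matching depends only on the orbit as a set. The target matches $\hat O_{\hat c_{\rm tgt}}$ by the estimated model's condition ii. By iii, this orbit is $O_{c_{\rm tgt}}$.

**Part (b).** Offsets preserve ii. We verify iv and iii.

*Condition iv.* Fix $z$ in a countable dense subset of $\mathcal Z_{\rm src}$ and a set $B$ of $d_c+1$ rows. Let $M'$ consist of the columns of $M$ that act on the continuous coordinates of $c$. The selected rows of $J_{g_P}(z)$ form the matrix $(X,Y)$, where
$$X=[\partial_cg(z)+M']_B,\qquad Y=[\partial_sg(z)]_B.$$
As $M$ varies, $X$ ranges over all $(d_c+1)\times d_c$ matrices.

- If $Y\ne0$, choose a nonzero column $v$ of $Y$. Then $\det(X,v)$ is a nonzero polynomial in $M$. For almost every $M$, the kernel of $(X,Y)$ has dimension $d_s-1$.
- If $Y=0$, then $X$ has rank $d_c$ for almost every $M$, and the kernel is $V_0$.

Discard the exceptional matrices for the countably many pairs $(z,B)$. Any $W$ as in iv is annihilated by at least $d_x-k\ge d_c+1$ rows, so it lies in one of these kernels. Since $\dim W=d_s$, it equals $V_0$.

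*Condition iii.* Suppose that the target matches the orbit of some $c\ne c_{\rm tgt}$ through a set $A$. The corresponding open subset of $\mathcal S_c$ contains a rational point $s$, and
$$[M(c_{\rm tgt}-c)]_A=[g(c,s)-g(z_{\rm tgt})]_A.$$
Fix $A$, $s$ and the discrete label of $c$. The left side is surjective in $M$, and there are $d_c<d_x-k=|A|$ remaining parameters. Lemma A1 and a countable union finish the proof. ∎

**Recovering the earlier sparse condition.** Assume the conditions listed in the discussion of Section 4.2. Since $\partial_sg$ has rank $d_s$, we have $|\mathcal I_s|=d_s$ everywhere. Nonzero rows remain nonzero nearby, so $\mathcal I_s$ is locally constant and hence constant. Let $A$ be its complement.

The map $[g]_A$ depends only on $c$, which gives ii with $k=d_s$. A match must use coordinates outside $\mathcal I_s$, and therefore uses exactly $A$. These coordinates determine $c$, which gives iii.

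For iv, suppose that $\dim W=d_s$ and $J_gW$ lies in the coordinate subspace $\mathbb R^B$, where $|B|=d_s$. Injectivity gives $J_gW=\mathbb R^B$. If some $i\in B$ is outside $\mathcal I_s$, then $J_gw=e_i$ for some $w$. Row $i$ is thus nonzero, influenced only by $c$, and outside the span of all other rows. Splitting it off contradicts mechanistic dependence. Hence $B=\mathcal I_s$, so $J_gW=J_gV_0$ and $W=V_0$. ∎

## A3 Proof for Theorem 4.7

Take $K=1$ and omit the label. Give $z$ the uniform law on the open unit ball of $\mathbb R^{d_z}$. On this ball, set
$$g(c,s)=\big(c,\ s,\ (c_1+s_1)\mathbf 1_{k-d_s},\ c_1\mathbf 1_m\big).\tag{7}$$
For small $P$, the map $g_P$ is a smooth embedding and satisfies Assumption 4.1 i–iii. Exactly the middle $k$ coordinates vary on each orbit. Its hull is therefore the coordinate plane that fixes the first $d_c$ and last $m$ coordinates.

**Case $m=0$.** Take $c_{\rm tgt}=0.8e_1$ and $s_{\rm tgt}=0.8e_1$, and define $g(z_{\rm tgt})$ by (7). This latent point is outside the ball, and its image lies in its own hull.

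Let $\phi$ consist of the first $d_z$ coordinates of $g_P$. It is $C^2$-close to the identity. It therefore maps the ball diffeomorphically onto an open set $U$ whose boundary has positive principal curvatures, so $U$ is convex. Let $\sigma$ exchange coordinates $1$ and $d_c+1$, and define
$$\hat{\mathcal Z}_{\rm src}=\sigma U,\qquad\hat g=g_P\circ\phi^{-1}\circ\sigma.$$
Give $\hat z$ the law of $\sigma\phi(z)$. The source distributions agree, and all estimated slices are open and convex.

Each estimated orbit fixes coordinates $2,\dots,d_c+1$. The other $k$ coordinates have nonzero $\hat s$-derivative everywhere, since $\hat g$ is $C^1$-close to $g\circ\sigma$. The estimated hulls are therefore the corresponding coordinate $k$-planes.

For small $P$, the vector $[x_{\rm tgt}]_{\{2,\dots,d_c+1\}}$ is close to $(0,\dots,0,0.8)$ and belongs to the corresponding projection of $U$. So the target lies in an estimated hull and matches that orbit. Assign it this value of $\hat c$ and any $\hat s_{\rm tgt}$ outside the slice, and set $\hat g(\hat z_{\rm tgt})=x_{\rm tgt}$.

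Both models now satisfy all the stated conditions. However, $x_1$ is constant on true orbits and nonconstant on estimated ones, so identification fails.

**Case $m\ge1$.** Take $c_{\rm tgt}=0$ and $s_{\rm tgt}=2e_1$. Define $g(z_{\rm tgt})$ by (7), with the last $m$ coordinates replaced by $1/2$. After any offset, the target has Hamming distance $m$ from its own hull.

Let $\psi(c)$ list the last coordinate of $g_P(c,s)$, followed by coordinates $2,\dots,d_c$. It does not depend on $s$ and is $C^1$-close to the identity. The same coordinates of $x_{\rm tgt}$ form a vector $v$ close to $e_1/2$. For small $P$, the contraction $c\mapsto v+c-\psi(c)$ maps the closed ball of radius $1/4$ about $e_1/2$ into itself. Its fixed point $c'\ne0$ satisfies $\psi(c')=v$.

The hull of the orbit of $c'$ contains a point that agrees with $x_{\rm tgt}$ in these $d_c$ coordinates and in all $k$ free coordinates. Its Hamming distance from the target is thus at most $m$. Keep the source model unchanged, and declare $x_{\rm tgt}$ to be generated by $(c',s_{\rm tgt})$. This second model satisfies Assumption 4.1 i–iv and produces the same data, but assigns the target to a different orbit. ∎
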